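\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xo}{x_{\mathrm{obs}}}
\newcommand{\xm}{x_{\mathrm{mis}}}
\newcommand{\hxm}{\hat x_{\mathrm{mis}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Conditional Sampling of Variational Autoencoders via Exact Annealed Encoders:\\ Matching Query Exponents under Random Missingness}
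\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samplers that impute missing data with a variational autoencoder (VAE) commonly re-use an encoder built for complete data. It has been suggested that annealing this encoder could let them scale to large latent spaces. We determine how far this goes for fixed-variance Gaussian decoders, coordinates missing completely at random at a fixed known rate, and annealed encoders that are exact at every input. The prior is arbitrary. The range of the decoder is bounded, has metric entropy $k$, and has differences that are spread over $m\gg k$ coordinates. After a logarithmic warm-up, our sampler reaches small expected total variation error with $\exp(O(k^2/m))$ encoder calls, and one call suffices when $1\ll k\ll\sqrt m$. We prove that any black-box sampler needs $\exp(\Omega(k^2/m))$ queries in the worst case once $k\gg\sqrt{m\log m}$. Without annealing, $\exp(\Omega(k))$ queries are needed already for $\log m\ll k\le\sqrt m$.
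\end{abstract}

\section{Introduction}

Variational autoencoders \citep[VAEs,][]{kingma,rezende} generate complete data points cheaply, but imputation and prediction need samples of some coordinates given the others. The obstacle is the posterior over the latents given a partial observation. A trained VAE only provides the posterior given a \emph{complete} observation, through its encoder.

Pseudo-Gibbs \citep{rezende} and Metropolis-within-Gibbs \citep{mattei} bridge this gap by feeding imputed data points back to the encoder. \citet{simkus} showed how these chains become trapped, and proposed two samplers that escape by mixing the encoder with the prior. They cautioned that the prior is a poor means of exploration in high dimensions, and suggested annealed versions of the encoder as a replacement. This leaves a quantitative question. \emph{How large a latent space can be handled at polynomial cost by re-using a complete-data encoder, and does annealing change the answer?}

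We answer it for Gaussian decoders and coordinates missing completely at random (MCAR) at a fixed rate, assuming exact annealed encoders. Two numbers describe the decoder (Definition~\ref{def:class}). The first, $k$, is the metric entropy of its range; for a Lipschitz decoder it is at most the latent dimension times a logarithm. The second, $m$, is the number of coordinates over which a change of the latents is spread. In this paper we
\begin{itemize}
\item Show that without annealing every black-box sampler needs $e^{\Omega(k)}$ queries in the worst case, for $\log m\ll k\le\sqrt m$ (Section~\ref{sec:pitfalls}). This covers all four samplers above, even with a perfect encoder.
\item Introduce a sampler that needs $e^{O(k^2/m)}$ calls after a logarithmic warm-up, for $k\ll m$ (Section~\ref{sec:remedy}). Its guarantee is in total variation and holds for every prior, with no log-concavity, isoperimetry or warm start.
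\item Prove that $e^{\Omega(k^2/m)}$ queries are necessary in the worst case for $\sqrt{m\log m}\ll k\ll m$, whatever temperatures and inputs are used (Section~\ref{sec:optimality}).
\end{itemize}
In this setting, annealing therefore moves the limit of polynomial cost in the data dimension $n\ge m$ from $k\approx\log n$ to $k\approx\sqrt{m\log n}$, and no use of annealed encoders as black boxes moves it further.

\section{Background: Conditional sampling with an encoder}

We first fix the model and the way a sampler may access it, and then review earlier methods.

\subsection{Problem and assumptions}

The VAE is $p(z,x)=p(z)\,\mathcal N(x;g(z),I_n)$, with an arbitrary prior on a standard Borel space and a measurable decoder mean $g$. Any fixed diagonal covariance takes this form after rescaling, so a nearly deterministic decoder corresponds to a large $g$.

Each coordinate is observed independently with a known probability $\alpha\in(0,1)$, independently of $(z,x)$. We write $M\in\{0,1\}^n$ for the mask and identify masks with diagonal matrices. A sampler receives $y=(M,Mx)$, with $x$ drawn from the model, and returns $\hxm$. Its error is
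\[
\err=\E\,\bigl\|\mathrm{Law}(\hxm\mid y)-p(\xm\mid\xo)\bigr\|_{\TV}\in[0,1].
\]
We abbreviate the latent posterior $p(z\mid\xo)$ to $\pi$.

For $\beta\ge0$ and $w\in\R^n$, the \emph{annealed encoder} is
\begin{equation}\label{eq:annealed}
q_\beta(z\mid w)=\frac{p(z)\exp\bigl(-\frac\beta2\|w-g(z)\|^2\bigr)}{Z_\beta(w)} .
\end{equation}
Thus $q_0$ is the prior, $q_1$ is the exact encoder, and $q_\beta\propto q_1^\beta\,q_0^{1-\beta}$. It is also the optimal encoder when the Kullback--Leibler term of the variational objective has weight $1/\beta$, as in \citet{higgins}.

A \emph{query} either evaluates $g$ at a chosen latent, or draws from $q_\beta(\cdot\mid w)$ at a chosen $(\beta,w)$. Queries may be adaptive, and computation between them is free. Our sampler needs nothing else. In the lower bounds the sampler also knows the prior, and each draw comes with $\log Z_\beta(w)$ plus independent noise uniform on $[-\tau,\tau]$. This lets it evaluate encoder densities to precision $\tau$.\footnote{Some limit on precision is natural, since one exact real number can encode a whole finite decoder.}

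\begin{definition}\label{def:class}
Let $k\ge1$ and $2\le m\le n$. A VAE belongs to $\V(k,m,D)$ if the range $\Theta$ of $g$ satisfies the following.
\begin{enumerate}
\item[(i)] $\Theta$ has diameter at most $D$ and can be partitioned into at most $e^k$ measurable cells of diameter at most $n^{-1/2}$.
\item[(ii)] Every $v\in\Theta-\Theta$ satisfies $\|v\|_4^4\le(\|v\|^2+k)^2/m$.
\end{enumerate}
\end{definition}

Here $\|\cdot\|$ is the Euclidean norm. Condition (ii) is an incoherence condition. For example, it holds for a vector with $m$ non-zero entries of equal size. Section~\ref{sec:verification} shows that $m$ is of order $n$ for a generically oriented decoder with $k\le\sqrt n$.

\subsection{Encoder-based samplers \texorpdfstring{\citep{rezende,mattei,simkus}}{}}

Pseudo-Gibbs alternates draws from the encoder and the decoder. Metropolis-within-Gibbs (MWG) adds an accept--reject step. Adaptive collapsed MWG (AC-MWG) accepts against $\pi$ itself and conditions its proposal on an earlier imputation. Latent-adaptive importance resampling (LAIR) weights a population of encoder proposals against $\pi$. The last two also draw from the prior. In our notation all four use only $\beta\in\{0,1\}$, and their published analyses do not bound the cost in terms of the size of the latent space.

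\subsection{Posterior sampling with generative priors \texorpdfstring{\citep{bruna,gupta}}{}}

Conditioning is hard in general for normalising flows \citep{whang} and for diffusion models \citep{gupta}. For the latter, \eqref{eq:annealed} is the denoising posterior, and \citet{bruna} and \citet{moitra} study which quadratic tilts can be sampled from a denoising oracle. Known positive results need extra structure: suitable signal-to-noise conditions \citep{bruna}, a linear or low-rank positive tilt \citep{moitra}, global or local log-concavity \citep{xun}, or a sparse prior \citep{lee}. In the last case the number of random measurements can be nearly linear in the sparsity. Theorem~\ref{thm:lower} shows that black-box sampling of general priors under random masks has no such linear scaling.

For general low-dimensional priors, random measurements are known to allow \emph{recovery} of the signal \citep{bora}, and projected gradient descent attains it given a projection oracle \citep{blumensath,shah}. Our warm-up is a version of that iteration. Recovery only locates the posterior, however, and the exponent $k^2/m$ is the price of sampling it.

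\section{Pitfalls of re-using a complete-data encoder}
\label{sec:pitfalls}

Three difficulties shape the design of our sampler.

\paragraph{Pitfall I. At unit temperature the encoder can hide the posterior.}
A complete data point carries more information than an incomplete one, so $q_1$ is sharper than $\pi$. A set of latents can hold nearly all of the mass of $\pi$ and yet lose to some competitor at every input the sampler is able to find.

\begin{theorem}\label{thm:plain}
For every $\alpha\in(0,1)$ there are $c,C>0$ such that the following holds for $C\log m\le k\le\sqrt m$. Any sampler that uses only $\beta\in\{0,1\}$ and makes at most $e^{ck}$ queries, at precision $\tau\ge e^{-2ck}$, has $\err\ge0.9$ on some VAE in $\V(k,m,\sqrt k)$.
\end{theorem}

The proof is in Appendix~\ref{app:plain}. The bound carries over to pseudo-Gibbs, MWG, AC-MWG and LAIR run with exact densities, with $0.8$ in place of $0.9$. Indeed, noise of size $\tau=e^{-2ck}$ changes the law of each acceptance or resampling decision by $O(\tau)$, and there are $O(e^{ck})$ such decisions.

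\paragraph{Pitfall II. Annealing an imputed data point discounts the evidence.}
The target gives weight $1$ to observed coordinates and weight $0$ to missing ones. If we complete the data point and anneal, all coordinates get weight $\beta$. No temperature corrects both weights, so the input has to change as well.

\paragraph{Pitfall III. The current imputation depends on the mask.}
A random mask treats any fixed direction almost fairly. But the error of an imputation is not a fixed direction, because it was computed using the same mask. Bounding the mismatch uniformly over all directions gives order $k^{3/2}/\sqrt m$, which is small only for $k\ll m^{1/3}$. To reach $\sqrt m$ we remove this dependence.

\section{Remedy}
\label{sec:remedy}

The idea is that observing a fraction $\alpha$ of the coordinates resembles observing all of them at inverse temperature $\alpha$. We make the discrepancy explicit and then keep it small.

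\subsection{A de-biased input for the annealed encoder}

For a mask $B\le M$, a rate $\gamma>0$ and an \emph{anchor} $a\in\R^n$, define
\begin{equation}\label{eq:input}
w_{B,\gamma}(a)=a+\gamma^{-1}B(x-a).
\end{equation}
This fills the unobserved coordinates with the anchor and inflates the observed residuals, so that annealing restores them to their proper weight. It is the augmented inverse-probability-weighted estimate of \citet{robins}.\footnote{The same control variate appears in subsampling MCMC \citep{quiroz}, where the full likelihood is the target and the subsample is the approximation. Here the roles are reversed. Turning random measurements into a denoising problem is also the idea behind approximate message passing \citep{donoho}.}

\begin{lemma}\label{lem:identity}
With $\theta=g(z)$,
\[
q_\gamma\bigl(z\mid w_{B,\gamma}(a)\bigr)\propto p(z)\exp\Bigl(-\tfrac12\|B(x-\theta)\|^2+\tfrac12\sum_i(B_i-\gamma)(\theta_i-a_i)^2\Bigr).
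\]
\end{lemma}
\begin{proof}
Put $u=\theta-a$ and $e=B(x-a)$. Up to terms free of $\theta$, we have $\gamma\|w_{B,\gamma}(a)-\theta\|^2=\gamma\|u\|^2-2\ip eu$ and $\|B(x-\theta)\|^2=\|Bu\|^2-2\ip eu$. Subtract the two.
\end{proof}

Taking $B=M$ and $\gamma=\alpha$ gives a proposal $q$ with
\begin{equation}\label{eq:R}
q(z)\propto\pi(z)\,e^{R(z)},\qquad R(z)=\tfrac12\sum_i(M_i-\alpha)\bigl(g_i(z)-a_i\bigr)^2 .
\end{equation}
The noise has dropped out of the discrepancy $R$, which resolves pitfall~II. If $g(z)-a$ is independent of the mask, has squared length of order $k$ and is spread over $m$ coordinates, then $R$ is centred with variance of order $k^2/m$.

\subsection{Cross-fitted annealed Metropolis--Hastings}

To obtain this independence we use cross-fitting \citep{chernozhukov}. We split the coordinates into two random folds and compute the anchor on each fold from the observations in the other. The resulting sampler, cross-fitted annealed Metropolis--Hastings (CAMH), is given in Algorithm~\ref{alg}. Its last stage accepts against $\pi$, as AC-MWG does, with one fixed proposal.

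\begin{algorithm}[t]
\caption{Cross-fitted annealed Metropolis--Hastings}\label{alg}
\begin{algorithmic}[1]
\Require data $(M,Mx)$, rate $\alpha$, warm-up length $T$, chain length $S$
\State Draw $F^1$ uniformly from $\{0,1\}^n$ and set $F^2=I-F^1$ \Comment{Random folds}
\For{$j=1,2$}
\State $B^j=F^jM$ and $a^j=g(z)$ with $z\sim p(z)$
\For{$t=1$ \textbf{to} $T$}
\State $z\sim q_{\alpha/2}\bigl(\cdot\mid w_{B^j,\alpha/2}(a^j)\bigr)$, then $a^j\gets g(z)$ \Comment{Warm-up on fold $j$}
\EndFor
\EndFor
\State $a=F^1a^2+F^2a^1$ and $q=q_\alpha\bigl(\cdot\mid w_{M,\alpha}(a)\bigr)$ \Comment{Swap the anchors}
\State $z\sim q$
\For{$t=1$ \textbf{to} $S$}
\State Draw $\tilde z\sim q$ and set $z\gets\tilde z$ with probability $\min\{1,e^{R(z)-R(\tilde z)}\}$ \Comment{$R$ from \eqref{eq:R}}
\EndFor
\Ensure $\hxm\sim p(\xm\mid z)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ such that the following holds. Let the VAE belong to $\V(k,m,D)$ with $k\le c\alpha^2m$, let $T\ge\log_2(1+D^2)$, and put
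\[
\Lambda=\frac{k^2}{\alpha^2m}.
\]
\begin{enumerate}
\item[(a)] With $S=0$, Algorithm~\ref{alg} has $\err\le C\sqrt\Lambda+Ce^{-k}$.
\item[(b)] For every $u\ge1$, if $S\ge4u\exp\bigl(C\Lambda+C\sqrt{\Lambda u}\bigr)$, it has $\err\le7e^{-u}+Ce^{-k}$.
\end{enumerate}
The algorithm makes $2T+S+3$ draws and as many decoder evaluations.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The classes grow with $k$, so the term $e^{-k}$ can be reduced by overstating $k$. Part (a) says that for $1\ll k\ll\alpha\sqrt m$ a single encoder draw is already close to $\pi$, however many modes $\pi$ has.

If each draw is within total variation $\eta$ of the exact one, a coupling shows that the error grows by at most $(2T+S+3)\eta$.

\subsubsection{Verification of the assumptions for Lipschitz decoders}
\label{sec:verification}

Suppose the latents lie in the unit ball of $\R^d$ and $g$ is $L$-Lipschitz. The volumetric covering bound gives (i) with $D=2L$ and $k=\max\{1,d\log(1+4L\sqrt n)\}$. A small decoder variance enters only through $L$, and hence only logarithmically in $k$ and $T$.\footnote{If $g$ is bounded, a standard normal prior can be truncated first. When the noise has norm at most $2\sqrt n$, every Gaussian factor met by the sampler exceeds $\exp(-C(D^2+n)/\alpha)$. Latents outside a ball of radius polynomial in $n$, $d$, $D$ and $1/\alpha$ are then negligible in all the distributions involved.} Condition (ii) holds for most orientations of any such decoder.

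\begin{proposition}
Suppose $\Theta$ satisfies (i) with $k\le\sqrt n$, and let $O$ be a uniformly random orthogonal matrix. With probability at least $1-e^{-k}$, the set $O\Theta$ satisfies the inequality in (ii) with $m=cn$, for an absolute constant $c>0$.
\end{proposition}
\begin{proof}
On the unit sphere, $\|\cdot\|_4$ is $1$-Lipschitz with mean at most $(3/n)^{1/4}$. By concentration on the sphere, a fixed $v_0$ has $\|Ov_0\|_4\le((3/n)^{1/4}+C\sqrt{k/n})\|v_0\|$ except with probability $e^{-3k}$. Choose one representative per cell and take a union bound over their $e^{2k}$ differences. Every $v\in\Theta-\Theta$ is within $2n^{-1/2}$ of such a difference, so $\|Ov\|_4\le C'n^{-1/4}(\|v\|+1)$.
\end{proof}

For generically oriented Lipschitz decoders and fixed $\alpha$, CAMH therefore needs only $O(1+\log(1+L))$ calls to reach a small constant error, for latent dimensions up to $\sqrt n$ divided by a logarithm.

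\section{Optimality}
\label{sec:optimality}

One might hope to improve on CAMH with a mixture of temperatures, an adaptive history or a population of particles. In the worst case, none of these improves the exponent by more than a constant factor.

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there are $c,C>0$ such that the following holds for $C\sqrt{m\log m}\le k\le cm$. Any sampler that makes at most $e^{ck^2/m}$ queries, at arbitrary temperatures and inputs and at precision $\tau\ge e^{-2ck^2/m}$, has $\err\ge0.9$ on some VAE in $\V(k,m,\sqrt k)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and the reason for the exponent is as follows. The hard decoder is a random code whose words have equal length, so every annealed encoder is a linear tilt of the code. A typical posterior sample correlates with $\xo$, and its energy is shared evenly between observed and missing coordinates. A linear tilt that finds the right correlation also moves energy onto the observed coordinates. The code is too small to contain words that would allow a stronger tilt to undo this. In suitable units the bias has order $k$ and the fluctuations have order $\sqrt m$, so a typical sample appears with probability $e^{-\Omega(k^2/m)}$. The construction is in the spirit of mismatched decoding \citep{merhav}.

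Theorems~\ref{thm:upper} and~\ref{thm:lower} together locate the threshold.

\begin{corollary}
Fix $\alpha$, and let $C\le k\le cm$ and $\sqrt k\le D\le n^{O(1)}$, with suitable constants $c,C$ depending on $\alpha$. Consider the least number of draws and decoder evaluations with which a sampler attains $\err\le0.1$ on all of $\V(k,m,D)$. This number is $n^{O(1)}$ if and only if $k^2/m=O(\log n)$. When $k^2/m\gg\log n$, it is $\exp(\Theta(k^2/m))$.
\end{corollary}

Taking $m$ proportional to $k$ gives cost $e^{\Theta(k)}$, so the spreading condition cannot be dropped.

\section{Discussion}

We have studied the proposal of \citet{simkus} to scale conditional sampling by annealing the encoder. Under MCAR missingness and the assumptions of Definition~\ref{def:class}, annealing gives an exponential gain. On the models of Theorem~\ref{thm:plain} with $k\ll\sqrt m$, samplers without it need $e^{\Omega(k)}$ queries, while CAMH needs $O(\log k)$. No search over temperatures is needed: the final proposal uses the observed fraction $\alpha$, together with an input that compensates for it.

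The main assumption is the quality of the encoder. The inputs \eqref{eq:input} do not look like training data, so a small variational gap on complete data does not imply the accuracy we need. Theorem~\ref{thm:plain} also shows that annealed draws cannot in general be simulated by black-box calls to the ordinary encoder. They have to come from its parametric form or from training. We have not tested CAMH with trained networks.

The other restrictions are as follows. The error is averaged over data drawn from the model. The lower bounds concern black-box access, and do not exclude faster methods that exploit a particular architecture. Our upper and lower exponents agree only up to a factor that depends on $\alpha$. Finally, we do not treat Bernoulli decoders, variances that depend on the latents, or structured masks such as missing quadrants.

\appendix

\section{CAMH proofs}
\label{app:upper}

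There are two things to show: that the proposal lands in the same region as the target, and that the two nearly agree on that region. The first uses bounds that are uniform over $\Theta$. The second uses cross-fitting.

Both appendices use the following standard facts \citep{boucheron}. If $X_i$ are independent, centred and confined to intervals of lengths $l_i$, then $\E e^{\sum X_i}\le e^{\sum l_i^2/8}$ and $\Prob(\sum X_i\ge t)\le e^{-2t^2/\sum l_i^2}$ (Hoeffding). A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

Let $z^*$ be the latent that generated the data, $\theta^*=g(z^*)$ and $\xi=x-\theta^*$. Put $\zeta=7\sqrt{k/m}$ and take $c=10^{-6}$, so that $\zeta\le\alpha/128$ and $n\ge10^6k$.

\subsection{Locating the posterior}

\begin{lemma}\label{lem:uniform}
With probability at least $1-Ce^{-k}$, the following hold for all $v\in\Theta-\Theta$.
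\begin{enumerate}
\item[(E1)] $|\sum_if_iv_i^2|\le\zeta(\|v\|^2+k)$ for each of the four vectors $f$ with entries $B^j_i-\alpha/2$ or $F^j_i(M_i-\alpha)$, $j=1,2$.
\item[(E2)] $|\ip{B\xi}v|\le\frac14\|Bv\|^2+13k$ for $B\in\{B^1,B^2,M\}$.
\item[(E3)] The cell containing $\theta^*$ has prior mass at least $e^{-2k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose one representative per cell. Each $v$ is within $2n^{-1/2}$ of one of the at most $e^{2k}$ differences $v_0$ of representatives, and then $\|v_0\|^2+k\le2(\|v\|^2+k)$.

Each $f$ has independent centred entries in an interval of length $1$. By Hoeffding's inequality and (ii),
\[
\Bigl|\sum_if_iv_{0,i}^2\Bigr|\le\sqrt{2k}\,\|v_0\|_4^2\le\sqrt{2k/m}\,(\|v_0\|^2+k)
\]
except with probability $2e^{-4k}$. Replacing $v_0$ by $v$ changes the sum by at most $2n^{-1/2}(2\|v\|+1)\le4m^{-1/2}(\|v\|^2+k)$. A union bound gives (E1), since $2\sqrt2+4\le7$.

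Given $B$, we have $|\ip{B\xi}{v_0}|\le\sqrt{6k}\,\|Bv_0\|$ except with probability $2e^{-3k}$. Also $\|\xi\|\le2\sqrt n$ except with probability $e^{-k}$. After a union bound,
\[
|\ip{B\xi}v|\le\sqrt{6k}\,(\|Bv\|+1)+4\le\tfrac14\|Bv\|^2+13k .
\]
Finally, the cells of mass below $e^{-2k}$ have total mass at most $e^{-k}$, which gives (E3).
\end{proof}

\begin{lemma}\label{lem:contract}
Assume (E1)--(E3). Let $(B,\gamma,a)$ be either $(B^j,\alpha/2,a^j)$ or $(M,\alpha,F^1a^2+F^2a^1)$, where the anchors $a^j$ involved lie in $\Theta$ within distance $r$ of $\theta^*$. For every $u\ge0$, a draw $z\sim q_\gamma(\cdot\mid w_{B,\gamma}(a))$ satisfies
\[
\|g(z)-\theta^*\|^2\le\tfrac12r^2+\tfrac{16}\alpha(30k+u)
\]
with probability at least $1-e^{-u}$.
\end{lemma}
\begin{proof}
Write $\theta=g(z)$ and $v=\theta-\theta^*$. By Lemma~\ref{lem:identity}, the draw has density proportional to $e^{\ell}$ with respect to the prior, where
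\[
\ell=\ip{B\xi}v-\tfrac12\|Bv\|^2+\tfrac12\sum_i(B_i-\gamma)(\theta_i-a_i)^2 .
\]
Apply (E1) to $\theta-a^j$ and to $v$, once on each fold when $B=M$. This gives
\[
\Bigl|\sum_i(B_i-\gamma)(\theta_i-a_i)^2\Bigr|\le4\zeta(\|v\|^2+r^2+k),\qquad
\|Bv\|^2\ge\gamma\|v\|^2-2\zeta(\|v\|^2+k).
\]
Together with (E2), $\gamma\ge\alpha/2$ and $\zeta\le\alpha/128$, we obtain
\[
\ell\le-\tfrac\alpha{16}\|v\|^2+2\zeta r^2+14k\quad\text{everywhere},\qquad
\ell\ge-2\zeta r^2-14k\quad\text{if }\|v\|\le1 .
\]
By (E3), the normalising constant is at least $\exp(-2\zeta r^2-16k)$. Hence the set where $\frac\alpha{16}\|v\|^2>4\zeta r^2+30k+u$ has probability at most $e^{-u}$. It remains to note that $64\zeta/\alpha\le1/2$.
\end{proof}

Apply Lemma~\ref{lem:contract} at warm-up step $t$ with $u=k+T-t$, starting from $r=D$. The failure probabilities sum to at most $2e^{-k}$ per fold. Outside these failures, the final anchors satisfy
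\[
\|a^j-\theta^*\|^2\le2^{-T}D^2+\frac{16}\alpha\sum_{i\ge0}2^{-i}(31k+i)\le r_0^2:=\frac{1025k}\alpha .
\]
One more application, with $u=k$, shows that $q$ then gives mass at least $1-e^{-k}$ to $\{\|g(z)-\theta^*\|\le r_0\}$. From now on $a^1,a^2$ are the final anchors. Define
\[
G=\{z:\ \|g(z)-a^j\|\le2r_0\text{ for }j=1,2\}.
\]
The folds and anchors are generated from $y$ with independent randomness. So, given $y$, the folds and the anchors, $z^*$ still has law $\pi$. It follows that
\begin{equation}\label{eq:G}
\E\,\pi(G^c)=\Prob(z^*\notin G)\le Ce^{-k},\qquad\E\,q(G^c)\le Ce^{-k}.
\end{equation}

\subsection{Comparing the proposal with the posterior}

Put $V=(4r_0^2+k)^2/(8m)$, so that $V\le C\Lambda$.

\begin{lemma}\label{lem:crossfit}
For every real $\lambda$, $\ \E\int_Ge^{\lambda R}\,d\pi\le e^{\lambda^2V}$.
\end{lemma}
\begin{proof}
The left side equals $\E[e^{\lambda R(z^*)};\,z^*\in G]$. Split $R(z^*)=R_1+R_2$ by folds, where
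\[
R_1=\tfrac12\sum_iF^1_i(M_i-\alpha)(\theta^*_i-a^2_i)^2 .
\]
The anchor $a^2$ uses the mask only through $F^2M$. Conditionally on $(F^1,\theta^*,a^2)$, the $M_i$ with $F^1_i=1$ are therefore independent Bernoulli$(\alpha)$ variables. Hoeffding's lemma gives
\[
\E[e^{2\lambda R_1}\mid F^1,\theta^*,a^2]\le\exp\bigl(\lambda^2\|\theta^*-a^2\|_4^4/8\bigr).
\]
By (ii), this is at most $e^{\lambda^2V}$ on the event $\|\theta^*-a^2\|\le2r_0$. The same holds for $R_2$ with $a^1$. The event $z^*\in G$ is the intersection of these two events, so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

The next lemma is the minorisation argument of \citet{mengersen}, allowing for unbounded weights.

\begin{lemma}\label{lem:imh}
Let $\omega=d\pi/dq$, $W\ge1$ and $\eta=\pi(\omega>W)$. After $S$ steps started from $q$, the independence sampler is within total variation $3\eta+e^{-S/(2W)}$ of $\pi$.
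\end{lemma}
\begin{proof}
We may assume $\eta\le1/2$. Run a second chain from $\pi$ with the same proposals $\tilde z$ and uniform variables $U$. Call a step \emph{heavy} if $\omega(\tilde z)>W$, and \emph{regenerating} if $UW\le\omega(\tilde z)\le W$. Heavy steps have probability at most $\eta/W$, and regenerating steps have probability $(1-\eta)/W$. So a heavy step precedes the first regeneration with probability at most $\eta$. Each chain starts at weight above $W$ with probability at most $\eta$. Outside these three events both chains accept the first regenerating proposal and agree afterwards. There is no regeneration in $S$ steps with probability at most $e^{-S/(2W)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Averaging over the warm-up and then drawing $\xm$ cannot increase total variation. It therefore suffices to bound the expected distance between $\pi$ and the law of the final latent given the warm-up.

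Let $Z_G=\int_Ge^Rd\pi$ and $\omega_G=Z_Ge^{-R}$. By \eqref{eq:R}, $\omega_G=q(G)\,\omega$. For $\lambda\ge1$, Jensen's inequality gives $Z_G^\lambda\le\int_Ge^{\lambda R}d\pi$. Apply Markov's inequality and Lemma~\ref{lem:crossfit}, first with $\lambda=1+\sqrt{u/V}$ and then with $\lambda=-\sqrt{u/V}$. For every $u>0$ this yields
\[
\Prob\bigl(\log Z_G>V+2\sqrt{Vu}\bigr)\le e^{-u},\qquad
\E\,\pi\bigl(G\cap\{R<-2\sqrt{Vu}\}\bigr)\le e^{-u}.
\]
Consequently
\begin{equation}\label{eq:tail}
\E\,\pi\bigl(G\cap\{\log\omega_G>V+4\sqrt{Vu}\}\bigr)\le2e^{-u}.
\end{equation}

(a) We have $(1-1/\omega)_+\le q(G^c)+(\log\omega_G)_+$, so
\[
\|\pi-q\|_{\TV}=\int(1-1/\omega)_+\,d\pi\le\pi(G^c)+q(G^c)+\int_G(\log\omega_G)_+\,d\pi .
\]
Integrating \eqref{eq:tail} bounds the expectation of the last term by $V+8\sqrt V$. Now use \eqref{eq:G}, and note that the claim is trivial when $V>1$.

(b) Take $W=2\exp(V+4\sqrt{Vu})$. When $q(G)\ge1/2$ we have $\omega\le2\omega_G$, so \eqref{eq:G} and \eqref{eq:tail} give $\E\,\pi(\omega>W)\le2e^{-u}+Ce^{-k}$. Lemma~\ref{lem:imh} with $S\ge2Wu$ completes the proof.
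\end{proof}

\section{Lower bound proofs}

Both lower bounds use one random decoder. We identify a set of latents that carries most of the posterior, and show that no query ever meets it. Constants may now depend on $\alpha$. We write $o(1)$ for a quantity that can be made arbitrarily small, uniformly over the range of the theorem, by taking its $C$ large and its $c$ small.

\subsection{A random decoder}

The decoder will vanish outside $2\lfloor m/2\rfloor$ coordinates. The other coordinates are pure noise that the sampler can simulate, so we discard them and write $n=2\lfloor m/2\rfloor\ge m/2$. Set
\[
\rho=1-\alpha,\quad\delta=\frac{\rho^2}{1024},\quad s^2=\frac k{64},\quad r^2=\alpha s^2,\quad b=\frac s{\sqrt n},\quad N=\bigl\lceil e^{(1+\delta)r^2/2}\bigr\rceil .
\]
In both theorems we may assume that $b^2\le\delta$, that $k\le n$, and that $k/\log n$ exceeds any given constant.

Group the coordinates into pairs $(i,i')$. Let $U$ be the orthogonal map with
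\[
(U\epsilon)_i=(\epsilon_i+\epsilon_{i'})/\sqrt2,\qquad(U\epsilon)_{i'}=(\epsilon_i-\epsilon_{i'})/\sqrt2 .
\]
Let $P$ be the uniform law on $\{\pm1\}^n$, and draw $\epsilon^1,\dots,\epsilon^N$ independently from $P$. The latents $j=1,\dots,N$ decode to the \emph{codewords} $\theta^j=bU\epsilon^j$. Each codeword has exactly one non-zero entry in each pair, so $\|\theta^j\|=s$ and $\|\theta^j\|_4^4=2s^4/n$.

Any decoder with at most $e^k$ outputs, all satisfying
\begin{equation}\label{eq:member}
\|\theta\|\le2s,\qquad\|\theta\|_4^4\le16s^4/n,
\end{equation}
belongs to $\V(k,m,\sqrt k)$. Indeed, its differences satisfy $\|v\|_4^4\le256s^4/n\le k^2/m$.

Given data $y$, put $\hat x=Mx/\|Mx\|$ and define the quadratic form
\[
\Gamma(v)=\tfrac12\sum_{(i,i')}(M_i-M_{i'})(v_i^2-v_{i'}^2),\qquad\text{so that}\qquad
\Gamma(U\epsilon)=\sum_{(i,i')}(M_i-M_{i'})\epsilon_i\epsilon_{i'} .
\]
Call $y$ \emph{balanced} if $\Gamma(\hat x)\ge\rho/4$. Define two subsets of the cube,
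\[
A_1=\{\epsilon:\ip{\hat x}{U\epsilon}\ge(1-\delta)r\},\qquad A_2=\{\epsilon:\Gamma(U\epsilon)\le\rho r^2/16\}.
\]
Hoeffding's inequality gives $P(A_1)\le e^{-r^2/4}$.

Under the law $\Prob_1$, the data are generated from $\theta^J$, with $J$ uniform on $\{1,\dots,N\}$. Let $p_0(\xo)$ be the resulting density given $M$, averaged over the code, and put $L_j=p(\xo\mid\theta^j)/p_0(\xo)$.

\begin{lemma}\label{lem:typical}
With $\Prob_1$-probability $1-o(1)$, the data are balanced, $\epsilon^J\in A_1$ and $L_J\le N$. Moreover, $\Prob_1(\epsilon^J\notin A_2)\le\exp(-\rho^2r^4/(256n))$.
\end{lemma}
\begin{proof}
The pairs are independent and identically distributed, and $\ip{M\xi}{\theta^J}$ has variance $r^2$. By Chebyshev's inequality, the following hold up to factors $1+o(1)$, with probability $1-o(1)$:
\[
\|M\theta^J\|^2=r^2,\qquad\ip{Mx}{\theta^J}=r^2,\qquad\|Mx\|^2=\alpha n(1+b^2),\qquad\Gamma(\hat x)=\rho/2 .
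\]
For the last one, $2\Gamma(\hat x)$ is the share of $\|Mx\|^2$ on coordinates whose partner is missing. Hence
\[
\ip{\hat x}{U\epsilon^J}=(1+o(1))\,r/\sqrt{1+b^2}\ge(1-\delta)r .
\]
Let $\phi$ be the standard Gaussian density on the observed coordinates. Then
\[
\log\frac{p(\xo\mid\theta^J)}{\phi(\xo)}=\ip{Mx}{\theta^J}-\tfrac12\|M\theta^J\|^2=(1+o(1))\frac{r^2}2 .
\]
By Markov's inequality, $\log(\phi/p_0)\le r$ except with probability $e^{-r}$. Thus $L_J\le N$. Finally, given $M$, the variable $\Gamma(U\epsilon^J)$ is a sum of $n/2$ independent centred terms in $[-1,1]$, and Hoeffding's inequality applies.
\end{proof}

\subsection{Hiding a set of latents}

Let the prior divide a mass of at least $0.98$ equally among $1,\dots,N$. Any remaining mass goes to further latents with fixed decoder outputs. Let $A\subset A_1$ depend on $y$, and call $\J=\{j:\epsilon^j\in A\}$ the \emph{hidden} latents.

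Under the law $\Prob_0$, the data have the same marginal as under $\Prob_1$ but are independent of the code. Fix $y$, and let $\G$ be the information consisting of $\J$ and the codewords outside $\J$. Under $\Prob_0$ and given $\G$, the hidden $\epsilon^j$ are independent with law $P(\cdot\mid A)$. Put $\nu=|\J|/(NP(A))$, or $\nu=0$ if $A$ is empty. Then $\E_0\nu\le1$, and for every function $f$ on the cube,
\begin{equation}\label{eq:nu}
\E_0\Bigl[\sum_{j\in\J}f(\epsilon^j)\Bigm|\G\Bigr]=\nu N\int_Af\,dP .
\end{equation}

\begin{lemma}\label{lem:hide}
Suppose that $\Prob_1(\epsilon^J\notin A)=o(1)$. Suppose also that for each balanced $y$ there is a $\G$-measurable $\Psi$ with $\E_0\Psi\le\psi$ and
\[
\E_0[\,q_\beta(\J\mid w)\mid\G\,]\le\Psi\quad\text{for every permitted }(\beta,w).
\]
If $Q\le N/2$ and $Q(1+1/\tau)(\psi+e^{-r^2/4})=o(1)$, then every sampler with fewer than $Q$ queries has $\err\ge0.9$ for some code.
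\end{lemma}
\begin{proof}
Append the query $\hat z\sim q_1(\cdot\mid\xo,\hxm)$. Applied to an exact imputation, this query would return a draw from $\pi$. Hence the error, averaged over the code, is at least
\[
\Prob(z^*\in\J)-\Prob(\hat z\in\J)\ge0.96-o(1)-\Prob_1(\hat z\in\J).
\]
We show that the last probability is $o(1)$.

First work under $\Prob_0$ with a fixed balanced $y$. In a \emph{censored} run, encoder queries are answered as if the hidden latents had been deleted, and the run halts if the decoder is evaluated at a hidden latent.\footnote{If no latents remain, encoder queries get a fixed dummy answer. Then $q_\beta(\J\mid w)=1$, and the bounds below hold trivially.} Given $\G$, this run is independent of the hidden codewords.

Consider an encoder query with $\chi=q_\beta(\J\mid w)$. Censoring changes the law of the draw by $\chi$ in total variation and shifts the log-normaliser by $\log(1-\chi)$. The two answers can therefore be coupled to agree except with probability $2\chi(1+1/\tau)$. Taking expectations along the censored run, the true and censored runs differ at an encoder query with probability at most $2Q(1+1/\tau)\psi$.

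Given a censored transcript, the latents in $\{1,\dots,N\}$ that have not appeared in it are exchangeable. This is because the likelihood of the transcript depends on their codewords only as an unordered collection. The probability of halting is thus at most $Q\,\E_0|\J|/(N-Q)\le2Qe^{-r^2/4}$. So the event $E=\{y\text{ balanced},\ \hat z\in\J\}$ has $\Prob_0(E)=o(1)$.

We return to $\Prob_1$ by the soft-covering argument of \citet{han}. Under $\Prob_0$ and given $y$, the $L_j$ are independent with mean one. Hence $X=N^{-1}\sum_jL_j\mathbf 1\{L_j\le N\}$ has $\E_0X^2\le2$, and
\[
\Prob_1(E,\ L_J\le N)=\E_0[X\mathbf 1_E]\le\sqrt{2\,\Prob_0(E)}=o(1).
\]
Lemma~\ref{lem:typical} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Take the uniform prior on $1,\dots,N$ and $A=A_1\cap A_2$. Since $k^2/n$ is large, Lemma~\ref{lem:typical} gives $\Prob_1(\epsilon^J\notin A)=o(1)$. A \emph{half-space} is a subset of the cube of the form $\{\ip h\epsilon\ge t\}$. We first compare half-spaces with product measures.

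\begin{lemma}\label{lem:tilt}
For every non-empty half-space $H$ there is a product measure $P'$ on the cube, with mean $\mu$, such that
\[
P(\cdot\mid H)\le4n\,P',\qquad\|\mu\|\le\sqrt{2\log(2/P(H))}+\sqrt{2\log(8n)} .
\]
\end{lemma}
\begin{proof}
If $P(H)\ge1/2$, take $P'=P$. Otherwise write $H=\{Y\ge t\}$ with $Y=\ip h\epsilon$, and flip coordinates so that all $h_i\ge0$. Under the tilt of $P$ by $e^{\lambda Y}$, the probability of $H$ is continuous in $\lambda$ and tends to $1$. We may therefore rescale $(h,t)$ so that $P'\propto e^YP$ has $P'(H)=1/2$.

Let $p_i=P'(\epsilon_i=1)$, so that $e^{-2h_i}p_i=1-p_i$. Let $\kappa_i$ be the $P'$-probability that flipping coordinate $i$ changes membership of $H$. The Efron--Stein inequality gives
\[
\tfrac14=\mathrm{Var}_{P'}(\mathbf 1_H)\le\sum_ip_i(1-p_i)\kappa_i ,
\]
so some $i$ has $(1-p_i)\kappa_i\ge1/(4n)$. If this coordinate is pivotal and $\epsilon_i=1$, then $t\le Y<t+2h_i$. Therefore
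\[
\int_He^{-(Y-t)}\,dP'\ge e^{-2h_i}p_i\kappa_i\ge\frac1{4n}.
\]
The density of $P(\cdot\mid H)$ with respect to $P'$ is $e^{-(Y-t)}\mathbf 1_H$ divided by this integral, so it is at most $4n$.

For the second claim, put $u=\sqrt{2\log(8n)}$ and suppose $\|\mu\|>u$. By Hoeffding's inequality, the set $K=\{\ip\mu\epsilon\ge\|\mu\|(\|\mu\|-u)\}$ has $P'(K^c)\le1/(8n)$. Hence $P(K\mid H)\ge1/2$, and $P(H)/2\le P(K)\le e^{-(\|\mu\|-u)^2/2}$.
\end{proof}

The next lemma is the source of the exponent. It says that no half-space large enough to be expected to contain a codeword can concentrate on $A$.

\begin{lemma}\label{lem:halfspace}
There is $c_1>0$ such that, for balanced $y$ and every half-space $H$,
\[
P(A\cap H)\le\kappa\max\{P(H),1/N\},\qquad\kappa=8n\,e^{-c_1k^2/n}.
\]
\end{lemma}
\begin{proof}
Suppose first that $P(H)\ge1/N$, and take $P'$ from Lemma~\ref{lem:tilt}. Since $r^2/\log n$ is large, $\|\mu\|\le(1+\delta)r$. If $\ip{\hat x}{U\mu}\le(1-2\delta)r$, Hoeffding's inequality gives $P'(A_1)\le e^{-\delta^2r^2/2}$.

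Otherwise,
\[
\|U\mu-r\hat x\|^2\le r^2\bigl((1+\delta)^2-2(1-2\delta)+1\bigr)\le7\delta r^2 .
\]
The form $\Gamma$ is diagonal with coefficients in $[-\frac12,\frac12]$, so
\[
|\Gamma(U\mu)-\Gamma(r\hat x)|\le\tfrac12\|U\mu-r\hat x\|\,\|U\mu+r\hat x\|\le4\sqrt\delta\,r^2=\rho r^2/8 .
\]
Because $y$ is balanced, $\Gamma(U\mu)\ge\rho r^2/8$. Under the product measure $P'$, the variable $\Gamma(U\epsilon)$ is a sum of $n/2$ independent terms in $[-1,1]$ with mean $\Gamma(U\mu)$. Thus $P'(A_2)\le\exp(-\rho^2r^4/(256n))$.

In both cases $P'(A)\le e^{-c_1k^2/n}$, using $k\le n$. Hence $P(A\mid H)\le\kappa/2$.

If $P(H)<1/N$, perturb $h$ to break ties and lower the threshold one vertex at a time. Since $2^{-n}\le1/N$, this enlarges $H$ to a half-space of measure between $1/N$ and $2/N$, to which the first case applies.
\end{proof}

We now verify the hypothesis of Lemma~\ref{lem:hide}. In the range of the theorem, $\kappa\le1/2$ and $n^3\le N$. Let $\mathcal U$ be the $\G$-measurable event that every half-space $H$ with $P(H)\ge n^3/N$ contains at least $NP(H)/4$ of the $\epsilon^j$ with $j\notin\J$. For such $H$ we have $P(H\setminus A)\ge P(H)/2$, so Chernoff's bound gives failure probability at most $e^{-n^3/16}$. Half-spaces have VC dimension at most $n+1$, so by the Sauer--Shelah lemma there are at most $2^{(n+1)^2}$ of them. Hence $\Prob_0(\mathcal U^c)\le e^{-n}$.

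All codewords have the same length, so $q_\beta(j\mid w)\propto e^{Y(\epsilon^j)}$ with $Y(\epsilon)=\beta b\ip w{U\epsilon}$. Let $t_0$ be the largest $t$ with $P(Y\ge t)\ge n^3/N$, and put
\[
\mathcal I=\int_{-\infty}^{t_0}e^t\,P(Y\ge t)\,dt .
\]
On $\mathcal U$,
\[
\sum_{j\notin\J}e^{Y(\epsilon^j)}=\int e^t\,\#\{j\notin\J:Y(\epsilon^j)\ge t\}\,dt\ge\frac{N\mathcal I}4 .
\]
The set $\{Y>t_0\}$ is a half-space of measure below $n^3/N$. So \eqref{eq:nu} and Lemma~\ref{lem:halfspace} give
\[
\Prob_0\bigl(\exists j\in\J:Y(\epsilon^j)>t_0\bigm|\G\bigr)\le\nu\kappa n^3,\qquad
\E_0\Bigl[\sum_{j\in\J}e^{\min\{Y(\epsilon^j),t_0\}}\Bigm|\G\Bigr]\le\nu\kappa N\mathcal I .
\]
Therefore, for all $(\beta,w)$ simultaneously,
\[
\E_0[\,q_\beta(\J\mid w)\mid\G\,]\le\Psi:=\mathbf 1_{\mathcal U^c}+\nu\kappa(n^3+4).
\]
When $k^2/n$ is a large multiple of $\log n$, we have $\E_0\Psi\le e^{-c_1k^2/(2n)}$. The remaining conditions of Lemma~\ref{lem:hide} hold for small enough $c$, which proves the theorem. \qed

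\subsection{Proof of Theorem~\ref{thm:plain}}
\label{app:plain}

Take $A=A_1$ and give the code prior mass $0.98$. We add two competitors: the origin, which beats the hidden codewords at short inputs, and a set of decoys, which beats them at long inputs. Put
\[
t_1=\sqrt{\alpha(1+\delta)}<1,\qquad\eta=(1-t_1)^2/6,\qquad N'=\lceil e^{s^2/2}\rceil ,
\]
and note that $N\le2e^{t_1^2s^2/2}$.

\begin{lemma}
There are $N'$ vectors that satisfy \eqref{eq:member} and $\|\theta\|^2\le(1+\eta)s^2$, such that for every $w\in\R^n$ one of them has $\ip w\theta\ge(1-\eta)s^2\|w\|/\sqrt n$.
\end{lemma}
\begin{proof}
Take $\theta=b\xi'$ for $N'$ independent standard Gaussian vectors $\xi'$. Each has $\|\xi'\|\le\sqrt n+2s$ and $\|\xi'\|_4\le(3n)^{1/4}+2s$, except with probability $2e^{-2s^2}$. Since $k\le\sqrt m$, we have $s\le(2n)^{1/4}/8$. So all the norm conditions hold with probability $1-o(1)$.

For a fixed unit vector $u$ and large $s$,
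\[
\Prob\bigl(\ip u{\xi'}\ge(1-\eta/2)s\bigr)\ge e^{-(1-\eta/2)s^2/2}.
\]
All $N'$ vectors miss this event with probability at most $\exp(-e^{\eta s^2/4})\le e^{-n^2}$, because $s^2/\log n$ is large. Take a union bound over a $(1/n)$-net of the sphere with at most $(3n)^n$ points. Passing from the net to the whole sphere costs at most $\|\xi'\|/n\le\eta s/2$.
\end{proof}

Fix such decoys and divide prior mass $0.01$ equally among them. Give the remaining $0.01$ to a latent that decodes to $0$. There are fewer than $e^k$ latents, so the VAE belongs to $\V(k,m,\sqrt k)$.

For $\beta=0$ we have $q_0(\J)\le|\J|/N$, whose mean is at most $e^{-r^2/4}$. For $\beta=1$, a latent with output $\theta$ has weight equal to its prior mass times $\exp(\ip w\theta-\|\theta\|^2/2)$. Put $t=\|w\|/\sqrt n$. The origin and the decoys together have weight at least
\[
X_0=\tfrac1{200}\exp\bigl(s^2\max\{0,\ (1-\eta)t-1-\eta/2\}\bigr).
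\]
The hidden latents have weight at most $X=N^{-1}e^{-s^2/2}\sum_{j\in\J}e^{\ip w{\theta^j}}$.

For $\lambda\in(0,1]$ we have $q_1(\J\mid w)\le(X/X_0)^\lambda$. By subadditivity of $x\mapsto x^\lambda$, \eqref{eq:nu} and Hoeffding's lemma,
\[
\E_0[X^\lambda\mid\G]\le\nu N^{1-\lambda}\exp\bigl(-\lambda s^2/2+\lambda^2t^2s^2/2\bigr).
\]
Choose $\lambda=t_1/\max\{1,t\}$. Then $\E_0[q_1(\J\mid w)\mid\G]\le400\,\nu\,e^{s^2\Delta}$, where $\Delta$ is bounded as follows. If $t\le1$, the origin gives
\[
\Delta\le\tfrac12\bigl((1-t_1)t_1^2-t_1+t_1^2\bigr)=-\tfrac12t_1(1-t_1)^2 .
\]
If $t>1$, the decoys give
\[
\Delta\le t_1^2-(1-\eta)t_1+\tfrac\lambda2(1-t_1^2+\eta)\le t_1\bigl(-\tfrac12(1-t_1)^2+\tfrac32\eta\bigr)=-\tfrac14t_1(1-t_1)^2 .
\]
So we may take
\[
\Psi=|\J|/N+400\,\nu\exp\bigl(-t_1(1-t_1)^2s^2/4\bigr),
\]
whose mean is at most $e^{-c_2k}$ for some $c_2>0$. Lemma~\ref{lem:hide} applies for small enough $c$, which proves the theorem. \qed

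\end{document}
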